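# Cycles of linear multistep resolvent algorithms for generalized equilibrium problems with non-quadratic Bregman functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Alansari, Farid and Ali proved strong convergence of an inertial Bregman resolvent method in which every step ends with a hybrid projection. We ask whether the projection can be dropped if the inertial formula is replaced by any stable and consistent linear rule with finitely many constant coefficients, applied in the primal space to past inputs and outputs of the resolvent.

Let $g$ be a real-valued, continuous, strictly convex, Gateaux differentiable, non-quadratic function on a Banach space $Y$, and equip each power $Y^d$ with the separable sum of $g$. We prove that such a rule converges on all regularized matrix games in all the spaces $Y^d$ if and only if it is the plain proximal point method, up to a delay. Every other rule has an attracting cycle on one of these strongly monotone problems. This covers arbitrarily small nonzero inertia and every relaxation parameter in $(0,2)\setminus\{1\}$. For $g=\frac12\|\cdot\|^2$ on an infinite-dimensional $L_p$ space, $1<p<\infty$, $p\ne2$, the cycles exist in the space itself.

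**MSC:** 47H05; 47J25; 65K15; 46B07

**Keywords:** Generalized equilibrium problem; Bregman resolvent; Inertia; Relaxation; Periodic orbit

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $Y$, and let $G,b:K\times K\to\mathbb R$. The generalized equilibrium problem (GEP) asks for $x^*\in K$ with
$$G(x^*,v)+b(x^*,v)-b(x^*,x^*)\ge0,\qquad\forall v\in K. \tag{1.1}$$
Given a differentiable convex function $g$, the resolvent $x=\operatorname{res}u$ of a point $u\in Y$ is defined by $x\in K$ and
$$G(x,v)+b(x,v)-b(x,x)+\langle\nabla g(x)-\nabla g(u),v-x\rangle\ge0,\qquad\forall v\in K. \tag{1.2}$$

In a Hilbert space with $g=\frac12\|\cdot\|^2$, the proximal point method $x_{n+1}=\operatorname{res}x_n$ has many convergent variants. In 1992, Eckstein and Bertsekas [2] treated the relaxed iteration
$$u_{n+1}=(1-\rho)u_n+\rho\operatorname{res}u_n,\qquad0<\rho<2. \tag{1.3}$$
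In 2001, Alvarez and Attouch [3] proved weak convergence of the inertial iteration
$$x_{n+1}=\operatorname{res}\bigl(x_n+\theta_n(x_n-x_{n-1})\bigr), \tag{1.4}$$
in particular for constant $\theta_n=\theta\in[0,1/3)$. Combinations of the two devices, and longer memories, are studied in [4–6].

The plain method extends to Bregman resolvents [7, 8]. In 2022, Alansari, Farid and Ali [1] combined Bregman resolvents with inertia in reflexive Banach spaces. Their scheme also involves a Bregman relatively nonexpansive mapping. When that mapping is the identity, it reads
$$u_n=x_n+\theta_n(x_n-x_{n-1}),\qquad z_n=\operatorname{res}u_n,\qquad x_{n+1}=\operatorname{proj}^g_{C_n\cap Q_n}x_0, \tag{1.5}$$
where $x_{-1}=x_0$ and $C_n,Q_n$ are cut out by half-spaces. It converges strongly for every $\{\theta_n\}\subset(0,1)$.

Other inertial Bregman methods also carry safeguards. Shrinking projections are used in [9], while the minimization methods of [10] and [11] use backtracking and a scaling condition on $g$, respectively. On the negative side, Bregman distances are seldom convex in their second argument [12]. This obstructs the Hilbert space proofs, but does not show that the algorithms fail. The lower bound of Dragomir et al. [13] concerns rates, with $g$ chosen by the adversary.

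We ask whether the projection in (1.5) can be removed, for a given $g$, after any linear redesign of the first step:
$$u_n=\sum_{k=1}^r\bigl(c_kx_{n-k}+c_k'u_{n-k}\bigr),\qquad x_n=\operatorname{res}u_n,\qquad n\ge1. \tag{1.6}$$
The coefficients are real, and the starting values are $x_j,u_j$ for $1-r\le j\le0$.

Theorem 4.1 settles the question for stable and consistent rules, when $g$ is finite everywhere and convergence is required on all powers of $Y$. If $g$ is not quadratic, only the plain method and its delayed copies survive. The counterexamples use a single fixed resolvent of a strongly monotone affine problem, and they persist under small time-dependent changes of the coefficients. We know of no earlier classification of this kind.

Several ideas in the proof have precedents. Cycles of the Euclidean heavy-ball method were found in [14], and Goujaud, Taylor and Dieuleveut [15] symmetrize cycles over cyclic shifts. Frequency-domain multipliers of the kind used here go back to O'Shea and to Zames and Falb [16]. Kharitenko and Scherer [17] use duality and an increase of dimension to turn the absence of multipliers into instability. Steps III and V of Proposition 3.2 are related to the Manley–Rowe relations [18] and to uniqueness from triple correlations [19]. Our main new ingredient is that proposition itself: for one fixed non-quadratic function, multipliers of arbitrarily large prime period force the rule to be a pure delay.

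## 2 Preliminaries

**Definition 2.1** A *kernel* is a continuous, strictly convex, Gateaux differentiable function $g:Y\to\mathbb R$. Its Bregman distance is
$$D_g(v,u)=g(v)-g(u)-\langle\nabla g(u),v-u\rangle.$$
A kernel is *quadratic* if it is a polynomial of degree at most two on every finite-dimensional subspace. On $Y^d$ we always use the kernel $g_d(y)=\sum_{j=1}^dg(y_j)$.

Every function allowed in [1, Theorem 4.1] is a kernel. The gradient of a kernel is locally bounded and norm-to-weak* continuous [20], so $D_g(v,\cdot)$ is continuous.

**Definition 2.2** With the rule (1.6) we associate
$$P(z)=\sum_{k=1}^rc_kz^k,\qquad Q(z)=1-\sum_{k=1}^rc_k'z^k,\qquad H=P/Q.$$
The rule is *admissible* if $P(1)=Q(1)$ (consistency) and $Q$ has no zero in $|z|\le1$ (stability). It is *trivial* if $H(z)=z^k$ for some integer $k\ge1$.

Admissibility says exactly that, whenever $K$ is a single point, $u_n$ tends to that point from all starting values. For a trivial admissible rule, $u_n-x_{n-k}$ solves a stable homogeneous recurrence and so tends to zero geometrically. Such a rule interleaves $k$ proximal point sequences, up to these errors.

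Constant inertia has $H=(1+\theta)z-\theta z^2$, which is nontrivial unless $\theta\in\{0,-1\}$. The rule (1.3) has $H=\rho z/(1-(1-\rho)z)$, which is nontrivial unless $\rho=1$. Both rules are admissible.

For an admissible rule, write $H(z)=\sum_{k\ge1}\eta_kz^k$. The $\eta_k$ are real, decay geometrically, and have sum $1$. For a periodic sequence $x$ put
$$(Hx)_n=\sum_{k\ge1}\eta_kx_{n-k}.$$
Then $u=Hx$ satisfies the linear recurrence in (1.6). We also set
$$\sigma(\omega)=H(e^{-i\omega}),\qquad\mu=H'(1)=\sum_kk\eta_k.$$
Thus $H$ multiplies the sequence $e^{i\omega n}$ by $\sigma(\omega)$, and $\sigma(\omega)=1-i\mu\omega+O(\omega^2)$.

**Definition 2.3** Let $K$ be a simplex with affinely independent vertices $V_1,\dots,V_L$, and let $\lambda(u)\in\mathbb R^L$ be the barycentric coordinates of $u\in K$. A *regularized game* on $K$ is the problem (1.1) with
$$G(u,v)=\lambda(u)^{\mathsf T}B\lambda(v),\qquad b(u,v)=\varepsilon\lambda(u)^{\mathsf T}\lambda(v),$$
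where $B=-B^{\mathsf T}$ and $\varepsilon>0$.

These bifunctions satisfy Assumptions 2.1 and 2.2 of [1]. In barycentric coordinates, (1.1) is the variational inequality for the strongly monotone matrix $B^{\mathsf T}+\varepsilon I$.

**Lemma 2.1** *A non-quadratic kernel is non-quadratic on some affine line.*

*Proof* Suppose it is quadratic on every line. Lagrange interpolation in each coordinate shows that it is a polynomial on every finite-dimensional subspace. Restriction to lines through the origin shows that the degree is at most two. ∎

**Lemma 2.2** ([21, Theorem 25.7]) *If differentiable convex functions on $\mathbb R^m$ converge pointwise to a differentiable convex function, then their gradients converge pointwise to its gradient.*

We say that $\ell_p$ is *finitely representable* in $Y$ if, for every $m$, there are linear maps $T_j:\ell_p^m\to Y$ with $\|T_jx\|\to\|x\|_p$ for all $x$.

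**Lemma 2.3** (Maurey–Pisier [22]) *Let $Y$ be infinite-dimensional. Let $p_Y$ be the supremum of its Rademacher types and $q_Y$ the infimum of its cotypes. Then $\ell_{p_Y}$ and $\ell_{q_Y}$ are finitely representable in $Y$.*

## 3 Resolvent operator and multipliers

We first show how to prescribe values of a resolvent.

**Lemma 3.1** *Let $g$ be a kernel on a Banach space $E$.*

*(i) A regularized game in $E$ has a unique solution $x^*$. Its resolvent is single-valued and defined on all of $E$, and $x=\operatorname{res}u$ satisfies*
$$\varepsilon|\lambda(x)-\lambda(x^*)|^2\le\langle\nabla g(u)-\nabla g(x),x-x^*\rangle\le D_g(x^*,u)-D_g(x^*,x). \tag{3.1}$$

*(ii) Let $V_1,\dots,V_L\in E$ be affinely independent, and let $\mathcal A_1,\dots,\mathcal A_L\subset E^*$ be nonempty. Suppose that, for some $\delta_0>0$,*
$$\langle A-A',V_j-V_k\rangle\ge\delta_0\qquad(j\ne k,\ A\in\mathcal A_j,\ A'\in\mathcal A_k). \tag{3.2}$$
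*Then there is a regularized game with these vertices such that $\operatorname{res}u=V_j$ whenever $\nabla g(u)-\nabla g(V_j)\in\mathcal A_j$.*

*Proof* (i) Both (1.1) and (1.2) are variational inequalities for continuous strictly monotone maps on a simplex, so each has exactly one solution [23]. Adding (1.1) with $v=x$ to (1.2) with $v=x^*$ gives the first inequality. The right side of the second inequality exceeds its left side by $D_g(x,u)\ge0$.

(ii) Put $m_{jk}=\sup_{A\in\mathcal A_j}\langle A,V_k-V_j\rangle$. By (3.2), these numbers are finite and $m_{jk}+m_{kj}\le-\delta_0$ for $j\ne k$. Take
$$B_{jk}=\tfrac12(m_{jk}-m_{kj}),\qquad\varepsilon=\delta_0/2.$$
Let $A=\nabla g(u)-\nabla g(V_j)\in\mathcal A_j$ and $x=V_j$. The left side of (1.2) is affine in $v$ and vanishes at $V_j$. At any other vertex $V_k$ it equals
$$B_{jk}-\varepsilon-\langle A,V_k-V_j\rangle\ge-\tfrac12(m_{jk}+m_{kj})-\varepsilon\ge0.$$
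Hence (1.2) holds on $K$. ∎

Now fix an admissible rule and a continuous, strictly increasing function $f:\mathbb R\to\mathbb R$. Let $N$ be an odd prime and $\omega_k=2\pi k/N$. For an $N$-periodic sequence write
$$\widehat x(k)=\frac1N\sum_{n=0}^{N-1}x_ne^{-i\omega_kn},\qquad k\in\mathbb Z_N.$$
The *spectrum* of $x$ is the support of $\widehat x$. For real $x$, applying $f$ termwise, define
$$a(x)=f(Hx)-f(x),\qquad S_k(x)=\operatorname{Re}\Bigl(\widehat{a(x)}(k)\,\overline{\widehat x(k)}\Bigr).$$
Note that $S_{-k}=S_k$. A *multiplier modulo $N$* is a nonzero function $w:\mathbb Z_N\to[0,\infty)$, with $w_0=0$ and $w_{-k}=w_k$, such that
$$\sum_{k\in\mathbb Z_N}w_kS_k(x)\le0\qquad\text{for every real $N$-periodic }x. \tag{3.3}$$

**Proposition 3.2** *If $f$ is not affine and multipliers exist for infinitely many primes $N$, then the rule is trivial.*

*Proof* Fix a multiplier for each of these primes. Below, $N$ is always one of them and is sufficiently large.

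We first smooth $f$. Apply (3.3) to $x+s$, with $s$ constant, and integrate against a smooth compactly supported probability density $\phi(s)$. Since $H1=1$ and $w_0=0$, the same multipliers work for $\int f(\cdot+s)\phi(s)\,ds$. This function is smooth and has a positive derivative. It is non-affine if $\phi$ is sufficiently concentrated.

A non-affine increasing function on $\mathbb R$ is not a polynomial of degree at most two. So the third derivative is nonzero on some interval, on which the second derivative has at most one zero. After a translation, which also preserves (3.3), we may therefore assume
$$f\in C^\infty,\qquad f'(0)>0,\qquad f''(0)\ne0,\qquad f'''(0)\ne0.$$
These changes do not depend on $N$.

**Step I.** *The multiplier $w$ does not vanish on $4r+2$ consecutive residues.*

Let $Z=\{k:w_k=0\}$, so that $Z=-Z$. We claim that $k\in Z$ whenever $k=j+l$ for more than $2r$ pairs $(j,l)\in Z^2$.

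Suppose instead that $w_k>0$, and let $x$ be real with spectrum in $Z$. For $t>0$, apply (3.3) to $x^t_n=x_n+2t\cos(\omega_kn+\varphi)$. This gives
$$\operatorname{Re}\bigl(e^{-i\varphi}\widehat{a(x^t)}(k)\bigr)\le0.$$
Letting $t\downarrow0$ and varying $\varphi$, we obtain $\widehat{a(x)}(k)=0$.

Differentiate this identity twice at $x=0$. Since $f''(0)\ne0$, the $k$th Fourier coefficient of $(Hy)(Hy')-yy'$ vanishes for all real $y,y'$ with spectrum in $Z$. By bilinearity, the same holds for complex $y,y'$. Taking exponentials gives $\sigma(\omega_j)\sigma(\omega_l)=1$ for each of our pairs.

Put $\zeta=e^{-i\omega_k}$. The polynomial
$$z^r\bigl(P(z)P(\zeta/z)-Q(z)Q(\zeta/z)\bigr)$$
has degree at most $2r$ and more than $2r$ zeros, so it vanishes identically. At $z=1$ we get $P(\zeta)=Q(\zeta)$. But $\zeta$ is a primitive $N$th root of unity, and $P-Q$ is a fixed nonzero polynomial. This is impossible for large $N$, which proves the claim.

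Now suppose $Z$ contains $4r+2$ consecutive residues. Each of $1,\dots,2r+1$ is a difference of two of them in at least $2r+1$ ways, and so belongs to $Z$. Induction on $k$, using $k=j+(k-j)$ for $1\le j<k$, gives $Z=\mathbb Z_N$. This contradicts $w\ne0$.

**Step II.** *We have $\mu\ge1/2$.*

For $k\ne0$ and $x_n=2t\cos\omega_kn$,
$$S_k(x)=f'(0)\bigl(\operatorname{Re}\sigma(\omega_k)-1\bigr)t^2+O(t^3).$$
So $w_k=0$ whenever $\operatorname{Re}\sigma(\omega_k)>1$. By Step I and continuity, $\operatorname{Re}\sigma\le1$ everywhere. Hence $1-\operatorname{Re}H$ is a nonnegative harmonic function on the unit disc with value $1$ at the origin. Harnack's inequality gives $1-H(t)\ge(1-t)/(1+t)$ for $0<t<1$. Divide by $1-t$ and let $t\uparrow1$.

**Step III.** *There are $\omega_*>0$ and $C_0$, independent of $N$, such that $w_1>0$ and*
$$w_k\le C_0w_1\qquad\text{whenever }|\omega_k|\le\omega_*. \tag{3.4}$$

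Let $k\ge2$ and $\gamma=\omega_k\le1$. Put $k_1=\lfloor k/2\rfloor$, $k_2=\lceil k/2\rceil$ and $\Lambda=\{k_1,k_2\}$, a set with one or two elements. We test (3.3) on $x=\tau v$, where $|\tau|\le1$ and
$$v_n=\cos\omega_{k_1}n+\cos\omega_{k_2}n+\sin\omega_kn.$$
All constants in this step depend only on $f$ and the rule.

The first differences of $x$ are $O(\gamma)$ and its second differences are $O(\gamma^2)$. Hence $x_{n-j}-x_n=-j(x_n-x_{n-1})+O(j^2\gamma^2)$. Summing against $\eta_j$ and applying Taylor's formula gives
$$a(x)_n=-\mu\bigl(f(x_n)-f(x_{n-1})\bigr)+O(\gamma^2). \tag{3.5}$$
If $F'(t)=tf'(t)$, then
$$x_n\bigl(f(x_n)-f(x_{n-1})\bigr)=F(x_n)-F(x_{n-1})+O(\gamma^2).$$
The differences of $F$ cancel over a period. Parseval's identity therefore yields
$$S_k(x)+\sum_{l\in\Lambda}S_l(x)=\frac1{2N}\sum_{n=0}^{N-1}a(x)_nx_n=O(\gamma^2). \tag{3.6}$$

For $l\in\Lambda\cup\{k\}$, (3.5) and the expansion of $f$ at $0$ give
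$$\begin{aligned}S_l(x)&=\mu\omega_l\operatorname{Im}\Bigl(\widehat{f(x)}(l)\,\overline{\widehat x(l)}\Bigr)+O(\gamma^2)\\&=\mu\omega_l\Bigl(\tfrac12f''(0)\tau^3I_l+O(\tau^4)\Bigr)+O(\gamma^2),\end{aligned} \tag{3.7}$$
where $I_l=\operatorname{Im}\bigl(\widehat{v^2}(l)\overline{\widehat v(l)}\bigr)$.

We compute $I_l$. Since $3k<N$, no wrap-around modulo $N$ occurs. We have $\widehat v(k)=-i/2$. For $l\in\Lambda$, the coefficient $\widehat v(\pm l)$ equals $1/2$ if $k$ is odd and $1$ if $k$ is even. Only the frequencies $k_1,k_2$ combine to give $k$, so $I_k$ equals $1/4$ or $1/2$. For $l\in\Lambda$, the only nonreal terms of $\widehat{v^2}(l)$ come from the frequencies $k$ and $l-k$, so
$$I_l=-\widehat v(l)\widehat v(k-l)\le-\tfrac14.$$

Fix $\tau$ with $f''(0)\tau^3>0$, so small that the term $O(\tau^4)$ in (3.7) has modulus at most $f''(0)\tau^3/16$. Recall that $\mu>0$, and note that $\omega_l\ge\gamma/3$. Hence there are $c>0$ and $\omega_*\in(0,1)$ such that, for $\gamma\le\omega_*$,
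$$S_k(x)\ge c\gamma,\qquad S_l(x)\le0\quad(l\in\Lambda).$$
By (3.3) and (3.6), $w_kS_k(x)\le\max_{l\in\Lambda}w_l\cdot(S_k(x)+O(\gamma^2))$. Thus
$$w_k\le(1+C\omega_k)\max\{w_{k_1},w_{k_2}\}.$$
If $2^{j-1}<k\le2^j$ and $\omega_k\le\omega_*$, induction on $j$ gives
$$w_k\le w_1\prod_{m=1}^j(1+C\omega_{2^m})\le e^{4C\omega_*}w_1.$$
This proves (3.4). Step I then forces $w_1>0$, and we normalize $w_1=1$.

**Step IV.** *Let $0<\alpha<\omega_*/2$, with $\alpha/\pi$ irrational. For a real trigonometric polynomial $y(t)=\sum_{|j|\le2}y_je^{ijt}$, put $y^H(t)=\sum_{|j|\le2}\sigma(j\alpha)y_je^{ijt}$. Then*
$$\int_0^{2\pi}\bigl(f(y^H(t))-f(y(t))\bigr)\,dt=0. \tag{3.8}$$

Choose $k=k(N)$ with $\omega_k\to\alpha$. By (3.4) and a diagonal argument, we may assume that
$$w_{l+jk}\to w(l,j)\in[0,C_0]\qquad(l\in\mathbb Z,\ |j|\le2).$$
Set $w(l,j)=0$ for $|j|>2$. Let $W$ be the bounded operator on $L^2(\mathbb T^2)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, that multiplies $e^{i(ls+jt)}$ by $w(l,j)$. We have $W1=0$ and $w(\pm1,0)=1$.

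For real trigonometric polynomials $\psi,\chi$, define
$$\Phi(s,t)=\psi(s)+\chi(s)y(t),\qquad\Phi^H(s,t)=\psi(s)+\chi(s)y^H(t).$$
Put $\xi_n=(\omega_1n,\omega_kn)$ and $x_n=\Phi(\xi_n)$. As $N\to\infty$, we have $(Hx)_n=\Phi^H(\xi_n)+o(1)$ uniformly in $n$. Likewise, the sequence with Fourier coefficients $w_l\widehat x(l)$ equals $(W\Phi)(\xi_n)+o(1)$.

The points $\xi_0,\dots,\xi_{N-1}$ become equidistributed in $\mathbb T^2$. Indeed, for each fixed $(l,j)\in\mathbb Z^2\setminus\{0\}$, the number $l\omega_1+j\omega_k$ is eventually outside $2\pi\mathbb Z$. Parseval's identity and (3.3) therefore give, in the limit,
$$\iint_{\mathbb T^2}\bigl(f(\Phi^H)-f(\Phi)\bigr)\,W\Phi\le0. \tag{3.9}$$
This extends to bounded measurable $\psi,\chi$, because their Fejér means converge boundedly almost everywhere and $W$ is bounded on $L^2$.

Take $\chi=\mathbf 1_{[0,\pi]}$ and $\psi=R(1-\chi)$, with $R\in\mathbb R$. Then
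$$f(\Phi^H)-f(\Phi)=\chi(s)\bigl(f(y^H(t))-f(y(t))\bigr),\qquad W\Phi=W(\chi y)-R\,W\chi.$$
So the left side of (3.9) is an affine function of $R$, and its slope must vanish. Since $W\chi$ depends only on $s$, this says
$$\int_0^{2\pi}\chi\,W\chi\,ds\cdot\int_0^{2\pi}\bigl(f(y^H)-f(y)\bigr)\,dt=0.$$
The first factor is positive, because $w\ge0$, $w(1,0)=1$, and the first Fourier coefficient of $\chi$ is nonzero. This proves (3.8).

**Step V.** *The rule is trivial.*

Replace $y$ by $\tau y$ in (3.8), and take the second and third derivatives at $\tau=0$. We obtain
$$\int(y^H)^2=\int y^2,\qquad\int(y^H)^3=\int y^3.$$
With $y=\cos t$, the first identity gives $|\sigma(\alpha)|=1$. With $y=\cos t+\cos(2t+\varphi)$, the second gives
$$\operatorname{Re}\Bigl(\overline{\sigma(\alpha)}^{\,2}\sigma(2\alpha)e^{i\varphi}\Bigr)=\cos\varphi\qquad\text{for every }\varphi.$$
Hence $\sigma(2\alpha)=\sigma(\alpha)^2$. By continuity, this holds for all $\alpha\in(0,\omega_*/2)$. For such $\alpha$,
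$$\sigma(\alpha)=\lim_{j\to\infty}\sigma(2^{-j}\alpha)^{2^j}=e^{-i\mu\alpha}.$$
Both sides are real analytic, so they agree on $\mathbb R$. Periodicity of $\sigma$ makes $\mu$ an integer, which is positive by Step II. Thus $H(z)=z^\mu$. ∎

## 4 Main result

**Theorem 4.1** *Let $g$ be a non-quadratic kernel on $Y$, and let the rule (1.6) be admissible.*

*(i) If the rule is trivial, then $x_n$ converges strongly to the solution for every $d$, every regularized game in $Y^d$, and all starting values.*

*(ii) If the rule is nontrivial, then for every sufficiently large prime $N$ there are an integer $d$, $N$-periodic sequences $\{X_n\},\{U_n\}\subset Y^d$, a regularized game with the $N$ vertices $X_0,\dots,X_{N-1}$, and $\delta>0$, such that*
$$x_n=X_n\qquad\text{for all }n\ge1$$
*whenever the starting values $x_j,u_j$ are within $\delta$ of $X_j,U_j$. This remains true if, at every step, each coefficient is changed by an arbitrary amount of modulus at most $\delta$.*

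*(iii) If $Y=\mathbb R$, the sequences in (ii) also form an orbit of (1.6) for an unconstrained problem*
$$K=\mathbb R^d,\qquad G(u,v)=\langle q,v-u\rangle,\qquad b(u,v)=\langle Mu,v\rangle,$$
*with $M+M^{\mathsf T}$ positive definite. This problem is the linear system $Mx+q=0$.*

*Proof* There are four steps.

**Step I.** *Trivial rules converge.*

Here $u_n-x_{n-k}\to0$ for some $k\ge1$. Put $\beta(x)=D_{g_d}(x^*,x)$. Since $K$ is compact and $\beta$ is continuous, (3.1) gives
$$\beta(x_n)+\varepsilon|\lambda(x_n)-\lambda(x^*)|^2\le\beta(x_{n-k})+o(1).$$
Take a convergent subsequence of $\{x_n\}$ along which $\beta(x_n)$ tends to its upper limit. The inequality forces the limit of this subsequence to be $x^*$. Hence $\beta(x_n)\to0$. Strict convexity and compactness give $x_n\to x^*$.

**Step II.** *For a nontrivial rule and every large prime $N$, some $Y^d$ contains an $N$-periodic sequence $X$ such that $U=HX$ and $A_n=\nabla g_d(U_n)-\nabla g_d(X_n)$ satisfy*
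$$\Bigl\langle\sum_{n=0}^{N-1}t_nA_n,\sum_{n=0}^{N-1}t_nX_n\Bigr\rangle>0\qquad\text{for all real }t\ne0\text{ with }\sum_nt_n=0. \tag{4.1}$$

We call such a sequence a *strict cycle*. By (4.1), its $N$ points are affinely independent.

By Lemma 2.1, some restriction $h(t)=g(y_0+tv_0)$ is a non-quadratic kernel on $\mathbb R$. Then $f=h'$ is continuous, strictly increasing and non-affine. By Proposition 3.2, there is no multiplier modulo a large prime $N$.

Consider the convex cone generated by the vectors $(S_k(x))_{1\le k\le(N-1)/2}$, as $x$ runs over the real $N$-periodic sequences. It meets the open positive orthant, since otherwise a separating functional would give a multiplier. So some finite nonnegative combination of these vectors is strictly positive. We may take its coefficients rational, and then integral. Allowing repetitions, we obtain sequences $x^1,\dots,x^J$ with
$$\sum_{j=1}^JS_k(x^j)>0\qquad\text{for all }k\ne0.$$

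Let $d=JN$, and collect all shifts of these sequences:
$$X_n=(x^j_{n+l})_{1\le j\le J,\ l\in\mathbb Z_N}\in\mathbb R^d.$$
For the kernel $h_d$ we have $A_n=(a(x^j)_{n+l})_{j,l}$. By Parseval's identity, the left side of (4.1) equals
$$N\sum_{k\ne0}\Bigl|\sum_nt_ne^{i\omega_kn}\Bigr|^2\sum_{j=1}^JS_k(x^j)>0.$$

Finally, embed $\mathbb R^d$ in $Y^d$ by $\iota(x)=(y_0+x_jv_0)_{j\le d}$. This affine map commutes with $H$, because $\sum\eta_k=1$. Moreover,
$$\langle\nabla g_d(\iota x),\iota x'-\iota x''\rangle=\langle\nabla h_d(x),x'-x''\rangle. \tag{4.2}$$
Hence $\iota X$ is a strict cycle in $Y^d$.

**Step III.** *Every strict cycle has the property stated in (ii).*

By (4.1), $\langle A_j-A_k,X_j-X_k\rangle>0$ for distinct $j,k\in\mathbb Z_N$. By weak* continuity of the gradient, the sets
$$\mathcal A_j=\{\nabla g_d(u)-\nabla g_d(X_j):\|u-U_j\|\le r_0\}$$
satisfy (3.2) for some $r_0\in(0,1]$ and $\delta_0>0$. Lemma 3.1(ii) gives a regularized game with
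$$\operatorname{res}u=X_j\qquad\text{whenever }\|u-U_j\|\le r_0. \tag{4.3}$$

Run the iteration with starting values and coefficients perturbed by at most $\delta\le r_0$. Put $\Delta_j=u_j-U_j$. Suppose that $\|\Delta_j\|\le r_0$, and hence $x_j=X_j$, for $1\le j<n$. Subtracting the recurrence for $U$ gives
$$\Bigl\|\Delta_j-\sum_{k=1}^{\min(r,j-1)}c_k'\Delta_{j-k}\Bigr\|\le C\delta\qquad(1\le j\le n),$$
where $C$ depends only on the rule and the cycle. The Taylor coefficients $\nu_k$ of $1/Q$ are absolutely summable, and solving the recurrence gives $\|\Delta_n\|\le C\delta\sum_k|\nu_k|$. For small $\delta$, this is at most $r_0$. Induction and (4.3) prove (ii).

**Step IV.** *A strict cycle in $\mathbb R^d$ is an orbit for a linear system as in (iii).*

Let $V$ be the span of the differences $X_n-X_0$. Define a linear map $L:V\to\mathbb R^d$ by $L(X_n-X_0)=A_n-A_0$. By (4.1), $\langle Lv,v\rangle\ge c|v|^2$ on $V$ for some $c>0$. For $v\in V$ and $v'\in V^\perp$, set $M(v+v')=Lv+\kappa v'$. Then
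$$\langle M(v+v'),v+v'\rangle\ge c|v|^2-\|L\||v||v'|+\kappa|v'|^2,$$
which is positive definite for large $\kappa$. With $q=A_0-MX_0$, we have
$$MX_n+q=\nabla g_d(U_n)-\nabla g_d(X_n).$$
The map $\nabla g_d+M$ is continuous and strongly monotone, hence bijective. So the resolvent is well defined and $\operatorname{res}U_n=X_n$. ∎

## 5 Consequences

For the squared norm, many spaces already contain the cycles, and no power is needed.

**Corollary 5.1** *Let $Y$ be smooth and strictly convex, and let $g=\frac12\|\cdot\|^2$. Suppose that $\ell_p$ is finitely representable in $Y$ for some $p\in(1,\infty)\setminus\{2\}$. Then Theorem 4.1(ii) holds with $d=1$. Consequently, an admissible rule converges for all regularized games in $Y$ and all starting values if and only if it is trivial.*

*The hypothesis on $\ell_p$ holds whenever $Y$ is infinite-dimensional and $(p_Y,q_Y)\ne(2,2)$. In particular, it holds in every infinite-dimensional $L_p$ space with $1<p<\infty$, $p\ne2$.*

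*Proof* Step II of Theorem 4.1, with $h(t)=|t|^p/p$, gives a strict cycle $X$ in some $\mathbb R^m$. Let $g_0=\frac12\|\cdot\|_p^2$ on $\mathbb R^{m+1}$. As $R\to\infty$, the first $m$ coordinates of $R^{p-2}\nabla g_0(x,R)$ tend to $\nabla h_m(x)$. Condition (4.1) asserts positive definiteness of a quadratic form in finitely many variables, so it survives small perturbations. Hence $(X_n,R)$ is a strict cycle for $g_0$ when $R$ is large.

Fix such an $R$. Choose linear maps $T_j:\ell_p^{m+1}\to Y$ with $g\circ T_j\to g_0$ pointwise. By Lemma 2.2, $T_j(X_n,R)$ is a strict cycle for $g$ when $j$ is large. Step III now applies.

The last assertions follow from Lemma 2.3. If that lemma supplies $\ell_1$ or $\ell_\infty$, use the classical fact that $\ell_{3/2}$ is finitely representable in both. ∎

We next return to (1.5). The following result allows variable inertia, including $\theta_n\to1$, and respects the initialization used in [1].

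**Corollary 5.2** *Let $g$ be a non-quadratic kernel on $Y$, and let $\theta_n\ge0$ converge to some $\theta\in(0,\infty)$. There are a regularized game on a simplex $K$ in some $Y^d$, and a point $x_{-1}=x_0\in K$, for which the sequence (1.4) is eventually periodic and does not converge.*

*Proof* By (4.2), it suffices to treat a kernel $h$ on $\mathbb R$. Put $f=h'$. For a sequence $y=(y_n)_{n\ge0}$ of vectors, set $y_{-1}=y_0$ and define, coordinatewise,
$$a_n[y]=f\bigl(y_{n-1}+\theta_{n-1}(y_{n-1}-y_{n-2})\bigr)-f(y_n),\qquad n\ge1.$$
The value $a_0[y]$ is ours to choose. Write
$$\Gamma_y(n,m)=\langle a_n[y]-a_m[y],y_n-y_m\rangle.$$

Take a strict cycle $X$ for constant inertia $\theta$, restrict it to $n\ge0$, and set $a_0[X]=0$. Then $a_n[X]-A_n\to0$. So $\Gamma_X$ is bounded, and there are $n_0$ and $\delta_0>0$ with $\Gamma_X(n,m)\ge\delta_0$ whenever $n,m\ge n_0$ and $X_n\ne X_m$.

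To handle the earlier indices we add a scalar sequence. Fix $\kappa>0$ and put $s_{-1}=s_0=1$. Let $s_n$ be the positive part of the unique root $s$ of
$$f(s)+\kappa(1+s)=f\bigl(s_{n-1}+\theta_{n-1}(s_{n-1}-s_{n-2})\bigr).$$
By induction, $s_n$ is nonincreasing, and $f(s_n)\le f(s_{n-1})-\kappa$ whenever $n\ge1$ and $s_n>0$. So it decreases strictly until it reaches $0$, and stays there. For fixed $n$, $s_n\to1$ as $\kappa\downarrow0$. We can thus arrange that the last index $n_1$ with $s_{n_1}>0$ is at least $n_0$.

Set $a_0[s]=2\kappa$. Then $a_n[s]=\kappa(1+s_n)$ for $n\le n_1$, and $a_n[s]\le\kappa$ afterwards. It follows that
$$\Gamma_s(n,m)\ge\kappa(s_n-s_m)^2.$$

Let $e_0,\dots,e_{n_1}$ be a basis of $\mathbb R^{n_1+1}$. Put $e_n=0$ for $n>n_1$ and $a_0[e]=0$. Define
$$y_n=(X_n,e_n,s_n,\dots,s_n),$$
with $J$ copies of $s_n$, and assemble $a_0[y]$ from the chosen blocks. The distinct values of $y_n$ form a finite affinely independent set, and $\Gamma_y=\Gamma_X+\Gamma_e+J\Gamma_s$.

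If $n,m>n_1$, the last two terms vanish. For all other pairs $n\ne m$, $\Gamma_s$ has a positive lower bound, while $\Gamma_X+\Gamma_e$ is bounded. Hence, for large $J$, $\Gamma_y(n,m)\ge\delta_0$ whenever $y_n\ne y_m$. Apply Lemma 3.1(ii) to the distinct values $V_j$ of $y$, with $\mathcal A_j=\{a_n[y]:y_n=V_j\}$. For the resulting game, (1.4) started at $y_0$ generates $y$. ∎

**Remark 5.3** Three features of Theorem 4.1 cannot be omitted.

(i) *The kernel must be non-quadratic.* The simplex and the starting values span a finite-dimensional space. For quadratic $g$, the resolvent there is the classical one for a suitable inner product, and (1.3) converges by [2].

(ii) *One cannot always take $d=1$.* On $\mathbb R$, (3.1) shows that $\operatorname{res}u$ lies between $u$ and $x^*$. For $0<\rho<1$, the sequence (1.3) is therefore monotone and bounded. Hence $u_n-\operatorname{res}u_n\to0$, and (3.1) gives convergence to $x^*$.

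(iii) *The kernel must be finite everywhere.* For the entropy $\sum_j(x_j\log x_j-x_j)$ on the open positive orthant, $D_g(x^*,\cdot)$ is convex. If $K$ and $u_0$ lie in that orthant and $0<\rho<1$, the proof of (3.1) gives, for (1.3),
$$D_g(x^*,u_{n+1})\le D_g(x^*,u_n)-\rho\varepsilon|\lambda(\operatorname{res}u_n)-\lambda(x^*)|^2.$$
Thus $\operatorname{res}u_n\to x^*$.

## 6 Numerical example

**Example 6.1** Let $K=\mathbb R^3$ and $g(x)=\frac14\sum_jx_j^4$, so that $\nabla g$ cubes each coordinate. Take the problem in Theorem 4.1(iii) with
$$M=\begin{pmatrix}9&-21&21\\21&9&-21\\-21&21&9\end{pmatrix},\qquad q=(8,8,8).$$
Then $\langle Mx,x\rangle=9|x|^2$, and the solution is $x^*=-\frac89(1,1,1)$.

Consider (1.3) with $\rho=3/2$, which converges for the Euclidean kernel. Writing $x_n=\operatorname{res}u_n$, it reads $u_{n+1}=\frac32x_n-\frac12u_n$. Table 1 gives an exact orbit.

**Table 1** A cycle of period three

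| $n$ | $u_n$ | $x_n$ | $\nabla g(u_n)-\nabla g(x_n)=Mx_n+q$ |
|---|---|---|---|
| 0 | $(5,2,-1)$ | $(3,0,3)$ | $(98,8,-28)$ |
| 1 | $(2,-1,5)$ | $(0,3,3)$ | $(8,-28,98)$ |
| 2 | $(-1,5,2)$ | $(3,3,0)$ | $(-28,98,8)$ |
| 3 | $(5,2,-1)$ | $(3,0,3)$ | $(98,8,-28)$ |

Averaging the iterates does not help here, since their means tend to $(2,2,2)\ne x^*$.

## 7 Conclusion

For a non-quadratic kernel that is finite everywhere, the hybrid projection of [1] cannot be dispensed with by choosing a smaller constant inertia, adding relaxation or lengthening the memory. Among admissible primal rules, only the trivial ones converge on all regularized games in all powers of the space. In the spaces of Corollary 5.1, the same holds in the space itself.

The proof gives no bound on the period or on the dimension of the simplex. It does not cover coefficients that tend to those of a trivial rule, or combinations formed in the dual space. It also leaves open which rules converge when only minimization problems are allowed.
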